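# Logarithmic Populations for the Mutation-or-Selection Evolutionary Strategy

Claude

*Autonomous unpublished manuscript*

***Abstract*— The mutation-or-selection evolutionary strategy (MOSES) minimizes a one-to-one function on a finite connected mutation graph. François proved that it converges when the population size $n$ exceeds the diameter $D$ of the graph. This paper shows that the diameter can be dispensed with once a positive error probability $\varepsilon$ is allowed. On graphs with at most $M$ vertices, an explicit schedule depending only on $n$ and $M$ yields the optimal population after $O(M^4n\log n)$ generations, with error at most $25(6\ln M/n)^n$. Hence $O(\log(M/\varepsilon))$ individuals suffice. The same schedule converges when $n>D$. For $\varepsilon\le1/2$, the smallest population that works in the worst case is determined up to absolute constants, jointly in $M$, $D$, and $\varepsilon$. The lower bounds cover all deterministic schedules. For binary strings of length $m$ with one-bit mutation, the worst-case threshold is asymptotic to $m/\log_2m$.**

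***Index Terms*— Convergence, critical population size, evolutionary strategy, hitting times, Markov chains, random walks with restarts.**

## I. Introduction

NONELITIST evolutionary algorithms can lose the best solution they have found. Their population must be large enough to retain the optimum for longer than it takes to discover it. How this size depends on the search space is a basic question about such algorithms.

This paper studies the question for MOSES, which was introduced by François [7], [8]. The universal parameterization proved in [8] requires more individuals than the diameter $D$ of the mutation graph. On a graph with $M$ vertices, this number can be proportional to $M$. The condition comes from a limit in which the problem is fixed and the mutation probability vanishes. The conclusion of [8] asks for a nonasymptotic analysis.

Such an analysis is given here. A finite-time estimate is proved for every population size (Theorem 4.1). It leads to a schedule under which $O(\log(M/\varepsilon))$ individuals solve every problem on at most $M$ points, with error at most $\varepsilon$ and in polynomially many generations (Theorem 4.2). The same schedule retains the convergence guarantee of [8]. Lower bounds then show that, for $\varepsilon\le1/2$ and deterministic schedules, the worst-case critical size has the order
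$$\min\left\{D,\ \frac{\ln(M/\varepsilon)}{\ln\big(2+\ln(1/\varepsilon)/\ln M\big)}\right\}$$
(Theorem 4.3). The diameter condition is the limit $\varepsilon\to0$ of this formula.

Section II reviews earlier work, and Section III defines the model. Section IV states the main results. Section V gives a sharp threshold for binary strings. The proofs are in the Appendix.

## II. State of the Art and Presentation of the Algorithm

### A. Critical Population Sizes

Let $a^*$ be the minimal point of the objective function $f$, and let $d$ be the distance in the mutation graph. The indexes used in [8] are
$$n_*=\max_{a}d(a,a^*),\qquad d_*=\max_{a\ne a^*}\ \min_{b:f(b)<f(a)}d(a,b).$$
They satisfy $d_*\le n_*\le D$. For $n>n_*$, the results of [8] are as follows.

i) The invariant distribution concentrates on the optimal population as the mutation probability tends to zero.

ii) The algorithm converges if the mutation probabilities $p_t$ decrease to zero and $\sum_tp_t^{d_*}=\infty$. In particular, $n>D$ and $p_t=t^{-1/D}$ work for every $f$.

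The sequel [9] describes the critical height for large enough populations and bounds the optimal convergence exponent. These two papers are the closest earlier work. Like Cerf's analysis of genetic algorithms [3], they rest on the theory of simulated annealing [10], [15].

Logarithmic sizes are known in other models. For the Wright–Fisher model on the sharp peak landscape, Cerf [4] finds a critical size proportional to the string length by comparing a discovery time with a persistence time. For the $(1,\lambda)$ algorithm, offspring numbers logarithmic in the string length mark the transition to nearly elitist behavior [11], [14]. The level-based theorem [5] treats general nonelitist populations with independently sampled offspring, given lower bounds on the probability of reaching the next level in one generation. These results do not cover MOSES, which may need $d_*$ successive mutations to improve a solution.

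### B. Presentation of the Algorithm

At each generation, MOSES draws a number $N$ from the binomial distribution $bin(n,p)$. The individuals labeled $1,\dots,N$ mutate, and the others become copies of the current best.

Two extreme events govern the analysis. The best individual is lost only when $N=n$, which has probability $p^n$. The random walk of the first individual is interrupted only when $N=0$, which has probability $(1-p)^n$. Letting $p$ vanish makes the first event rare and the second one frequent. For intermediate $p$, both probabilities are exponentially small in $n$. A logarithmic population can therefore sustain walks of polynomial length while keeping its best solution.

## III. Mathematical Description

### A. Formal Description and Hypotheses

A *problem* consists of a finite set $E$ with $|E|\ge2$, a one-to-one function $f:E\to\mathbb R$, and neighborhoods $\mathcal N(u)\subset E$. As in [8], the following hypotheses are in force throughout:

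a) the mutation graph is symmetric (loops are allowed);

b) it is connected;

c) $\mathcal N(u)\setminus\{a\}\neq\emptyset$ whenever $f(a)\le f(u)$.

Let $n\ge2$. The best individual of a population $x\in E^n$ is denoted by $x_*$. We write $a\in x$ when $a$ is a coordinate of $x$, and $(a)$ for the uniform population $(a,\dots,a)$.

A *schedule* is any deterministic sequence $(p_t)_{t\ge1}$ in $[0,1]$. At generation $t$, a variable $N_t$ with law $bin(n,p_t)$ is drawn independently of the past. Given $X_{t-1}=x$, the population $X_t$ is built as follows.

- For $i\le N_t$, individual $i$ moves to a uniform point of $\mathcal N(x_i)\setminus\{x_*\}$, independently of the others.
- For $i>N_t$, individual $i$ is replaced by $x_*$.

### B. Basic Markov Chain Properties

A generation with $N_t=n$ is called a *total mutation*. Given $X_{t-1}=x$, three properties follow from the definition:

i) if $N_t<n$, then $x_*\in X_t$, so the best value does not increase;

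ii) if $N_t=0$, then $X_t=(x_*)$;

iii) if $N_t=n$, then $x_*\notin X_t$.

Irreducibility on $E^n$ will not be needed.

## IV. Convergence to the Minimal Population

### A. A Geometrical Index

For $a\neq a^*$, let $B_a=\{b:f(b)<f(a)\}$. Consider the walk which starts at $a$ and moves from $u$ to a uniform point of $\mathcal N(u)\setminus\{a\}$ until it enters $B_a$. Call it the *$a$-avoiding walk*, and let $\tau_a$ be its entrance time into $B_a$. This time may be infinite when removing $a$ disconnects the graph. For $0<r<1$, define
$$s_a(r)=\mathbb E\big[(1-r)^{\tau_a}\big],\qquad \Theta(r)=\sum_{a\ne a^*}\frac1{r\,s_a(r)}. \tag{1}$$
The index $\Theta$ accounts for all paths to better solutions, whereas $d_*$ only sees the shortest ones.

*Lemma 4.1:* Let $|E|\le M$.

i) For $0<r<1$, we have $\Theta(r)\le Mr^{-1}\big(M/(1-r)\big)^{d_*}$.

ii) We have $\Theta(M^{-3})\le6M^4$.

iii) Suppose that the graph is regular. Suppose also that all $L$-step transition probabilities of its lazy simple random walk are at least $1/(2|E|)$. Then $\Theta(1/(2L))\le8L^2M(1+\ln M)$.

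### B. Main Results

The first result concerns a constant mutation probability.

*Theorem 4.1:* Let $n\ge2$, let $p_t=p\in(0,1)$ for all $t$, and let $K\ge\Theta((1-p)^n)$. For every initial population and every $t\ge0$,
$$\mathrm{Prob}(a^*\notin X_t)\le2^{-\lfloor t/(2K)\rfloor}+4Kp^n. \tag{2}$$

*Note:* By (2), Lemma 4.1 i), and $\mathrm{Prob}(N_t\ne0)\le np$, every invariant distribution gives mass $1-O(p+p^{n-d_*})$ to $(a^*)$ as $p\to0$. Since $d_*\le n_*$, this contains the concentration theorem of [8].

The next result is the new universal parameterization. For integers $M,n\ge2$, put
$$p=1-M^{-3/n},\qquad t_0=12M^4\lceil n\log_2n\rceil,$$
and define the nonincreasing schedule
$$p_t=\begin{cases}p,&t\le t_0,\\[2pt] \dfrac{p^n}{n}\,(t-t_0)^{-1/(n-1)},&t>t_0.\end{cases} \tag{3}$$

*Theorem 4.2:* Under the schedule (3), the following statements hold for every problem with $|E|\le M$ and every initial population.

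i) For all $t>t_0$,
$$\mathrm{Prob}(X_t\ne(a^*))\le25\min\left\{M^{4/n}-M^{1/n},\ \frac{6\ln M}{n}\right\}^{n}. \tag{4}$$

ii) If $n>d_*$, then $\mathrm{Prob}(X_t=(a^*))\to1$ as $t\to\infty$.

*Note:* Part i) has no condition involving $D$, $n_*$, or $d_*$. For $n\ge6\ln M$, the error is at most $25\,(0.77)^n$. The mean number of mutations per generation never exceeds $3\ln M$. Part ii) shows that the guarantee of [8] is preserved. No novelty is claimed for replacing $n_*$ by $d_*$ there, which is in the spirit of the step-by-step arguments of [6].

We now turn to optimality. Let $n(M,D,\varepsilon)$ be the least $n\ge2$ for which there are a schedule and a generation $T$ such that
$$\mathrm{Prob}(X_T\ne(a^*))\le\varepsilon$$
for every problem with at most $M$ points and diameter at most $D$, and for every initial population. Put
$$\Lambda=\frac{\ln(M/\varepsilon)}{\ln\big(2+\ln(1/\varepsilon)/\ln M\big)}.$$

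*Theorem 4.3:* Let $M$ and $D$ be integers with $2\le D\le(M-1)/4$, and let $0<\varepsilon\le1/2$. Then
$$\min\{D+1,\ \Lambda/24\}\le n(M,D,\varepsilon)\le\min\{D+1,\ \lceil10\Lambda\rceil\}. \tag{5}$$
Moreover, as $\ln(1/\varepsilon)/\ln M\to\infty$, uniformly over such $M$ and $D$,
$$n(M,D,\varepsilon)=(1+o(1))\min\{D+1,\Lambda\}. \tag{6}$$

*Note:* At a fixed or polynomially small error, the critical size has the order $\min\{D,\ln M\}$. The lower bounds persist if the schedule and $T$ may depend on the problem and only $a^*\in X_T$ is required. For $M\ge9$ and $(M-1)/4<D<M$, the upper bound in (5) is unchanged. By monotonicity in $D$, the lower bound then holds with $(D+1)/4$ in place of $D+1$.

### C. Hitting Time Arguments

The upper bounds compare discovery with persistence, as in [4], and couple the algorithm with an elitist version, as in [11]. They also use the fitness-level method [16], the renewal formula for hitting times under restarts (see [2]), and the cubic hitting time bound of [1]. A walk on the line which restarts from its record position is studied in [13]. The difficulty specific to MOSES is that a mutating individual cannot cross the current best, and so can be cut off from every better solution. Lemma 4.1 ii) controls the total cost of this obstruction.

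The lower bounds must handle schedules which alternate arbitrarily between high and low mutation rates. They are obtained by conditioning on the last total mutation in the following *layered problem*.

Let $n,k\ge2$. The vertices are $a^*$ and the triples $(\ell,i,j)$ with $0\le\ell<n$ and $1\le i,j\le k$. Call $\ell$ the level of the triple, and give $a^*$ the level $n$. The edges are as follows.

- Distinct triples of the same level are adjacent.
- Triples of consecutive levels are adjacent when they have the same $i$.
- The point $a^*$ is adjacent to all triples of level $n-1$.

This graph has $nk^2+1$ vertices and diameter $n$. The function $f$ is minimal at $a^*$. Elsewhere it increases with the level, with ties broken arbitrarily.

*Theorem 4.4:* Run MOSES with $n$ individuals on the layered problem, from any population which does not contain $a^*$. For every schedule and every $T$:

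i) $\mathrm{Prob}(a^*\in X_T)\le11n^24^n/k$;

ii) if $k>20n^2$, then $\mathrm{Prob}(a^*\notin X_T)\ge\frac14\big(1-(20n^2/k)^{1/n}\big)^n$;

iii) if $k=2$, then $\mathrm{Prob}(a^*\notin X_T)\ge(43n)^{-n}$.

## V. Results for Binary Strings

Let $E=\{0,1\}^m$, with one-bit mutation. Here $n_*=D=m$ for every $f$, so [8] requires $m+1$ individuals. The size needed for success with high probability is smaller by an unbounded factor, and its leading constant can be identified.

*Theorem 5.1:* Fix $0<\delta<1$ and let $m\to\infty$.

i) Suppose that $n\ge(1+\delta)m/\log_2m$. There are a schedule depending only on $n$ and $m$, and a time $t_1=O(2^mm^4\ln^2m)$, such that $\mathrm{Prob}(X_t=(a^*))\to1$. The convergence is uniform over $t>t_1$, all one-to-one functions, and all initial populations.

ii) Suppose that $2\le n\le(1-\delta)m/\log_2m$. For each $m$ there is a one-to-one function such that $\mathrm{Prob}(a^*\in X_T)\to0$. The convergence is uniform over all schedules, all $T$, and all initial populations which do not contain $a^*$.

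## VI. Conclusion

In the worst case, a population larger than the diameter is necessary if the error of MOSES must tend to zero. For a prescribed positive error, a logarithmic population suffices on every mutation graph. Theorem 4.3 describes the transition between these two requirements.

Some limitations remain. At fixed $\varepsilon$, the leading constant is determined for binary strings but not for the class of all graphs. The time $t_0$ is a worst-case guarantee and exceeds the cost of enumeration. The lower bounds concern the current population under deterministic schedules. They do not cover feedback rules, an external archive, or the elitist variant described in [8].

## Appendix

### A. Upper Bounds

*Proof of Lemma 4.1:* i) A shortest path from $a$ to $B_a$ has at most $d_*$ edges and does not return to $a$. The $a$-avoiding walk takes each of its steps with probability at least $1/M$. Hence $s_a(r)\ge((1-r)/M)^{d_*}$.

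ii) Let $C_a$ be the component of $a^*$ after $a$ is deleted. Let $b_a$ be the number of neighbors $u\ne a$ of $a$ outside $C_a$. If $u$ is counted in $b_a$, then $a$ lies on every path from $u$ to $a^*$. Being adjacent to $u$, it must be the second vertex of any fixed shortest path from $u$ to $a^*$. Thus each $u$ is counted at most once, and
$$\sum_{a\ne a^*}(1+b_a)\le2M. \tag{7}$$

By connectivity, $a$ has a neighbor in $C_a$. The first step of the $a$-avoiding walk therefore enters $C_a$ with probability at least $1/(1+b_a)$. Until $\tau_a$, the walk is then the simple random walk on $C_a$.

If $C_a\ne\{a^*\}$, the mean return time of this simple walk to a vertex $v$ is $\sum_w\deg(w)/\deg(v)$, with degrees taken in $C_a$. Conditioning on the first step shows that the mean hitting time of $v$ from any neighbor is at most $\sum_w\deg(w)\le M^2$. Summing along a path to $a^*$ gives
$$\mathbb E[\tau_a\mid\text{first step in }C_a]\le1+(M-2)M^2\le M^3.$$
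This also holds if $C_a=\{a^*\}$. By Jensen's inequality,
$$s_a(M^{-3})\ge\frac{(1-M^{-3})^{M^3}}{1+b_a}\ge\frac1{3(1+b_a)}.$$
Together with (7), this proves ii).

iii) The lazy walk from $a$ lies in $B_a$ at time $L$ with probability at least $|B_a|/(2M)$. The simple walk hits $B_a$ within $L$ steps with at least that probability.

Decompose this event according to the last visit to $a$ before the hit. There are at most $L$ possible times for that visit. Hence, with probability at least $|B_a|/(2LM)$, the simple walk hits $B_a$ within $L$ steps without returning to $a$. Each such path is at least as likely for the $a$-avoiding walk.

Since $(1-1/(2L))^L\ge1/2$, we obtain $s_a(1/(2L))\ge|B_a|/(4LM)$. The numbers $|B_a|$ are $1,\dots,|E|-1$, and summation proves iii). □

*Proof of Theorem 4.1:* Put $r=(1-p)^n$. Let $Y$ be the chain obtained by replacing $N_t$ with $\min(N_t,n-1)$. Its best value never increases.

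While the best individual of $Y$ is $a$, the first individual is reset to $a$ with probability $r$ at each generation. Otherwise it makes an $a$-avoiding step. This phase ends no later than the entrance of the restarted walk into $B_a$.

For $u\notin B_a$, let $h_u$ be the mean entrance time of the restarted walk from $u$. Let $\tau$ be the entrance time without resets, and put $g_u=\mathbb E_u(1-r)^\tau$. Then $g_u$ is the probability of entering $B_a$ before the first reset. The mean time until entrance or reset is
$$\sum_{j\ge0}(1-r)^j\,\mathrm{Prob}_u(\tau>j)=\frac{1-g_u}r.$$
Consequently $h_u=(1-g_u)(1/r+h_a)$. Successive trials from $a$ are independent and succeed with probability $g_a=s_a(r)>0$, so $h_a$ is finite. Solving at $u=a$ gives
$$h_u\le\frac1r+h_a=\frac1{r\,s_a(r)}.$$

Each $a\ne a^*$ is the best individual during at most one phase. From any population, the mean time until $Y$ contains $a^*$ is thus at most $K$. Let $\varphi(j)=\max_x\mathrm{Prob}_x(a^*\notin Y_j)$. Markov's inequality gives $\varphi(\lfloor2K\rfloor)\le1/2$. By the Markov property,
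$$\varphi(j)\le2^{-\lfloor j/\lfloor2K\rfloor\rfloor},\qquad\sum_{j\ge0}\varphi(j)\le4K.$$

If no total mutation occurs in $(s,t]$, then $X$ agrees on $[s,t]$ with the chain $Y$ started from $X_s$ and driven by the same random choices. Splitting according to the last total mutation, if any, yields
$$\mathrm{Prob}(a^*\notin X_t)\le\varphi(t)+\sum_{s=1}^tp^n\varphi(t-s).$$
This proves (2). □

*Proof of Theorem 4.2:* i) We have $(1-p)^n=M^{-3}$ and $p\ge1-e^{-2/n}\ge1/n$. Theorem 4.1 with $K=6M^4$ gives
$$\mathrm{Prob}(a^*\notin X_{t_0})\le n^{-n}+24M^4p^n\le(24M^4+1)p^n.$$
Since $\sum_{j\ge1}j^{-n/(n-1)}\le n$, we have $\sum_{t>t_0}p_t^n\le p^n$. Also $\mathrm{Prob}(N_t\ne0)\le np_t\le p^n$ for $t>t_0$.

If $a^*\in X_{t_0}$, no total mutation occurs after $t_0$, and $N_t=0$, then $X_t=(a^*)$. The error is therefore at most
$$(24M^4+3)p^n\le25M^4p^n=25(M^{4/n}-M^{1/n})^n.$$
If $n\ge6\ln M$, then $M^{4/n}p\le3e^{2/3}\ln M/n\le6\ln M/n$. Otherwise the second bound in (4) is trivial.

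ii) Divide time into blocks of $d_*+1$ generations. Call a block favorable if it meets the following requirements.

- Its first generation has $N=0$, and so produces some uniform population $(a)$.
- Its other generations have $N=1$.
- If $a\ne a^*$, the first individual begins by following a prescribed shortest path from $a$ to $B_a$.

For large $t$, we have $\mathrm{Prob}(N_t=0)\ge1/2$ and $\mathrm{Prob}(N_t=1)\ge p_t$. Given the past, a late block ending at $t$ is thus favorable with probability at least $\frac12(p_t/M)^{d_*}$. These bounds have a divergent sum because $d_*\le n-1$.

By the conditional Borel–Cantelli lemma, almost surely infinitely many blocks are favorable. Almost surely there are also only finitely many total mutations. After the last one, the best value never increases, and each favorable block lowers it unless it is already minimal. Hence almost surely $a^*\in X_t$ for all large $t$. Since $\mathrm{Prob}(N_t=0)\to1$, the claim follows. □

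### B. Lower Bounds

Fix a schedule and a horizon $T$. Let $\sigma$ be the last total mutation in $[1,T]$, with $\sigma=0$ if there is none. Put
$$S=\sum_{\sigma<t\le T}p_t^n.$$

*Lemma 6.1:* We have $\mathbb ES\le1$, and $\mathrm{Prob}(S\le\gamma)\ge\gamma/2$ for $0<\gamma\le1$.

*Proof:* For $1\le t\le T$, independence gives $\mathrm{Prob}(\sigma=t)=p_t^n\,\mathrm{Prob}(\sigma\le t)$. Therefore $\mathbb ES=\sum_tp_t^n\,\mathrm{Prob}(\sigma<t)\le1$.

The second claim is trivial if $\sum_{t=1}^Tp_t^n\le\gamma$. Otherwise, let $s$ be the largest index with $\sum_{t=s}^Tp_t^n>\gamma$. The event $\sigma\ge s$ implies $S\le\gamma$. Its probability is at least $1-e^{-\gamma}\ge\gamma/2$. □

Write $\mathrm{Prob}_\sigma$ and $\mathbb E_\sigma$ for conditioning on $\sigma$. Under this conditioning, the variables $N_t$ remain independent and the mutation rule is unchanged. For $\sigma<t\le T$, the variable $N_t$ is binomial conditioned to be less than $n$. In particular,
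$$\mathrm{Prob}_\sigma(N_t=0)\ge(1-p_t)^n\ge1-np_t,\qquad\mathrm{Prob}_\sigma(N_t=1\mid N_t\ge1)\ge1-np_t, \tag{8}$$
where the last inequality applies when $p_t>0$.

A *long run* is a set of $n$ consecutive generations in $(\sigma,T]$, all with $N_t\ge1$. By (8) and the arithmetic–geometric mean inequality,
$$\mathbb E_\sigma[\text{number of long runs}]\le\sum_{t=\sigma+n}^{T}\ \prod_{j=0}^{n-1}np_{t-j}\le n^nS. \tag{9}$$

Say that a problem without loops is *graded*, with height $H\ge2$ and slope $\theta\in(0,1]$, if there is a level function $\ell:E\to\{0,\dots,H\}$ with the following properties.

- The only point of level $H$ is $a^*$.
- The levels of neighbors differ by at most one.
- For $u,v\ne a^*$, the inequality $\ell(u)<\ell(v)$ implies $f(u)<f(v)$.
- Each $u\ne a^*$ of positive level has at least a proportion $\theta$ of its neighbors at level $\ell(u)-1$.

Fix $q\in(0,1)$ and put $r=(1-q)^n$. A generation $t\in(\sigma,T]$ is *hot* if $p_t>q$, and *cold* otherwise. The number $J$ of hot generations satisfies
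$$J\le q^{-n}S,\qquad\text{and }J=0\text{ if }S\le q^n. \tag{10}$$
The cold generations form at most $J+1$ maximal intervals.

Let $\xi$ be the first $t\in[\sigma,T]$ with $a^*\in X_t$, or $\infty$ if there is none. Then $a^*\in X_T$ if and only if $\xi\le T$.

Consider a generation $t\le\xi$ in a maximal cold interval $(s,s']$. It is *settled* if $X_u$ is uniform of level zero for some $u\in[s,t-1]$. Otherwise it is *descending*. Given $\sigma$, the type of generation $t$ is known at time $t-1$. In a settled generation, every individual which does not mutate is placed at level zero.

*Lemma 6.2:* In a graded problem, the $\mathrm{Prob}_\sigma$-expected number of individual mutations in hot or descending generations is at most $4nH(1+J)/(\theta r)$.

*Proof:* Put $\Psi(x)=0$ if $a^*\in x$, and otherwise
$$\Psi(x)=\frac1r\left(\frac{2\ell(x_*)}\theta+1_{\{x\text{ is not uniform}\}}\right).$$
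Then $0\le\Psi\le3H/(\theta r)$. Consider a descending generation $t$ with $X_{t-1}=x$. Unless $a^*$ appears, the level of the best individual cannot increase.

If $x$ is not uniform, it becomes uniform with probability at least $r$. The mean decrease of $\Psi$ is then at least one.

If $x$ is uniform, its level is positive, and nothing changes when $N_t=0$. Given $N_t\ge1$, the first individual moves one level down with probability at least $\theta$. The conditional mean decrease of $\Psi$ is then at least $(2-1)/r\ge1$.

In both cases the mean decrease is at least $\mathrm{Prob}_\sigma(N_t\ge1)$. The descending generations form an initial segment of each cold interval. By telescoping, each interval contains on average at most $3H/(\theta r)$ descending generations with $N_t\ge1$. Each generation has at most $n$ mutations, and the hot generations add at most $nJ$. □

*Proof of Theorem 4.4:* Every vertex other than $a^*$ has between $k^2+k-1$ and $k^2+2k-1\le2k^2$ neighbors. The problem is thus graded, with $H=n$ and $\theta=1/(2k)$. At least $k^2$ neighbors remain after excluding the current best. A mutation from such a vertex therefore raises the level with probability at most $1/k$, and produces $a^*$ with probability at most $1/k^2$.

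Put $\eta=n^2/(kr)$. We claim that
$$\mathrm{Prob}_\sigma(a^*\in X_T)\le\eta\,(9+8J+S). \tag{11}$$
We may assume $\eta\le1$. There are three ways in which $\xi\le T$ can occur.

First, we may have $\xi=\sigma$. This requires $\sigma\ge1$. It also requires $a^*\notin X_{\sigma-1}$, since a total mutation excludes the previous best. Its probability is at most $n/k^2\le\eta$.

Second, generation $\xi$ may be hot or descending. By Lemma 6.2, this has probability at most
$$k^{-2}\cdot\frac{8n^2k(1+J)}r=8\eta(1+J).$$

Third, generation $\xi$ may be settled. The individual which reaches $a^*$ has then mutated in every generation since it last had level zero. Hence there are times $u_1<\dots<u_n$, in one cold interval, at which it mutates upward, with $N_t\ge1$ at all times in between. For a fixed label and fixed times, (8) bounds the probability of this event by
$$\left(\frac nk\right)^n\ \prod_{j=1}^np_{u_j}\ \prod_{j=1}^{n-1}(1-r)^{u_{j+1}-u_j-1}.$$
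Use $\prod_jp_{u_j}\le\frac1n\sum_jp_{u_j}^n$. For fixed $j$ and $u_j$, summing over the $n-1$ gaps contributes at most $r^{-(n-1)}$. Summing also over $j$, $u_j$, and the labels gives at most
$$n\left(\frac n{kr}\right)^nS\le\eta S.$$
This proves (11).

i) Take $q=1/2$ and average (11). By (10) and Lemma 6.1, the result is at most $\eta(10+8\cdot2^n)\le11n^24^n/k$.

ii) Choose $q$ such that $r=20n^2/k$, so that $\eta=1/20$. On the event $S\le q^n$, the right side of (11) is at most $1/2$. By Lemma 6.1, this event has probability at least $q^n/2$.

iii) Take $q=1/(4n)$, and condition on a value of $\sigma$ for which $S\le q^n$. Then $np_t\le1/4$ throughout $(\sigma,T]$. Impose the following requirements in order, dropping those which concern times after $T$. Their conditional probabilities are bounded using (8) and the degree estimates above.

1. We have $a^*\notin X_\sigma$. This has probability at least $(3/4)^n$.
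2. We have $N_{\sigma+1}=0$. This has probability at least $3/4$.
3. As long as the resulting uniform population has positive level, the next generation with $N\ge1$ has $N=1$, moves the first individual one level down, and is followed by a generation with $N=0$. At most $n-1$ such descents are needed. Each has probability at least $\frac34\cdot\frac14\cdot\frac34\ge\frac18$.

All requirements hold with probability at least $(3/4)^{n+1}8^{-(n-1)}=6(3/32)^n$. The chain then reaches time $T$, or a uniform population of level zero, without meeting $a^*$.

In the latter case, finding $a^*$ by time $T$ requires a subsequent long run. By the Markov property and the estimate in (9), this has conditional probability at most $n^nS\le4^{-n}\le1/2$. Lemma 6.1 now gives
$$\mathrm{Prob}(a^*\notin X_T)\ge\frac{q^n}2\cdot3\left(\frac3{32}\right)^n\ge(43n)^{-n}.\qquad\square$$

### C. Critical Sizes

*Proof of Theorem 4.3:* Write
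$$y=\frac n{\ln M},\qquad z=\frac{\ln(M/\varepsilon)}{\ln M}.$$
Then $\varepsilon=M^{1-z}$ and $\Lambda=z\ln M/\ln(1+z)$. The function $z/\ln(1+z)$ is increasing and is at least $\sqrt{1+z}$.

*Upper bounds.* Up to relabeling, there are finitely many graphs and orderings of $f$ on at most $M$ points. The convergence in Theorem 4.2 ii) is therefore uniform, and $n=D+1$ achieves error $\varepsilon$.

By (4), error $25M^{-y\ln(y/6)}$ is achievable for every $n$. If $n\ge10\Lambda$, then $y/6\ge\sqrt{1+z}$, and so $y\ln(y/6)\ge5z$. The error is then at most $25(\varepsilon/M)^5\le\varepsilon$.

If $n\ge(1+\delta)\Lambda$ with $\delta>0$ fixed, then $y\ln(y/6)\ge z+4$ for all large $z$. The error is then at most $25\varepsilon/M^5\le\varepsilon$. Since $\Lambda\to\infty$ with $z$, this gives the upper bound in (6).

*Lower bounds.* Suppose that a size $n$ with $2\le n\le D$ achieves error $\varepsilon$. Put $k=\lfloor\sqrt{(M-1)/n}\rfloor$. Then $k\ge2$ and $k\ge\frac12\sqrt{M/n}$. The layered problems with parameters $(n,k)$ and $(n,2)$ both have at most $M$ points and diameter at most $D$.

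If $y\le1/10$, Theorem 4.4 i) bounds the success probability by $22n^{5/2}4^ne^{-5n}<1/2$. This contradicts $\varepsilon\le1/2$. Hence $y>1/10$. We distinguish two cases.

If $M\ge n^{32}$, then $k/(20n^2)\ge\sqrt M/(40n^{5/2})\ge M^{1/4}$. Theorem 4.4 ii) gives
$$\varepsilon\ge\tfrac14\big(1-e^{-1/(4y)}\big)^n\ge\tfrac14(1+4y)^{-n}\ge(28y)^{-n}. \tag{12}$$

If $M<n^{32}$, then $n<32y\ln n\le32y\sqrt n$, so $n<1024y^2$. Theorem 4.4 iii) gives
$$\varepsilon\ge(43n)^{-n},\qquad\text{where }43n\le\min\big\{(210y)^2,\ 1376\,y\ln(1024y^2)\big\}. \tag{13}$$

In both cases $\varepsilon\ge(210y)^{-2n}$. Since $y>1/10$, it follows that
$$z\le1+2y\ln(210y)\le z_1:=6y\ln(210y).$$
Moreover $z_1\ge18y$ and $(1+18y)^4\ge210y$. Thus
$$\frac z{\ln(1+z)}\le\frac{z_1}{\ln(1+z_1)}\le24y.$$
This says that $n\ge\Lambda/24$, and proves (5).

If $z\to\infty$, the last inequality forces $y\to\infty$. Both (12) and (13) then give $z\le(1+o(1))\,y\ln y$. Hence $y\ge(1-o(1))\,z/\ln(1+z)$, which completes the proof of (6). □

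*Proof of Theorem 5.1:* i) We use the standard description of the lazy walk on the hypercube [12], in which each step resamples a uniformly chosen coordinate. After $L=\lceil m\ln(2m)\rceil$ steps, every coordinate has been resampled with probability at least $1/2$. On this event the position is uniform. Lemma 4.1 iii) therefore gives
$$\Theta(1/(2L))\le K:=8L^2(m+1)2^m.$$

Put $t_1=2Km$. Use $p=1-(2L)^{-1/n}$ up to time $t_1$, and $p_t=0$ afterward. Since $p\le\ln(2L)/n$, Theorem 4.1 bounds the error at every $t>t_1$ by
$$2^{-m}+4K\left(\frac{\ln(2L)}n\right)^n\le2^{-m}+2^{-(\delta-o(1))m}.$$

ii) Let $m$ be large, so that $m\ge6$ and $n\le m/2$. Let $a^*$ be the all-ones string. Order the other strings by increasing number of ones, with ties broken arbitrarily. With the number of ones as the level, this problem is graded, with $H=m$ and $\theta=1/m$. Take $q=1/(2n)$, so that $r\ge1/2$.

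Put $c=\lfloor m/2\rfloor$. Let $R$ count the mutations in generations $(\sigma,\min(\xi,T)]$ which start at distance exactly $c$ from $a^*$. Such a mutation starts at level $m-c\ge n$. If its generation is settled, the preceding $n$ generations form a long run. Lemmas 6.1 and 6.2, with (9) and (10), give
$$\mathbb ER\le8nm^2\big(1+(2n)^n\big)+n^{n+1}\le10nm^2(2n)^n. \tag{14}$$

Define
$$w_j=\binom{m-2}j^{-1},\qquad h(j)=\sum_{i=j}^{c-1}w_i\qquad(0\le j<c),$$
and put $h(j)=0$ for $j\ge c$. The function $h$ is nonincreasing, and
$$h(0)\ge1,\qquad h(1)\le w_1+(c-2)w_2\le\frac2{m-2},\qquad w_{c-1}\le4m2^{-m}.$$

A mutation at distance $j$ from $a^*$ moves closer with probability at most $j/(m-1)$, since at most one neighbor is excluded. Otherwise it moves farther away. For $1\le j<c$, the identity $jw_{j-1}=(m-1-j)w_j$ shows that $h$ does not increase in mean. At $j=c$, the increase is at most $w_{c-1}$. At $j>c$, there is none.

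Let $\Phi(x)=\sum_ih(d(x_i,a^*))$. As long as $a^*$ is absent, the best individual is at least as far from $a^*$ as any other. Replacement by the best therefore cannot increase $\Phi$.

As in the proof of Theorem 4.4, $\mathrm{Prob}(\xi=\sigma)\le n/(m-1)$. If $\xi>\sigma$, then $\Phi(X_\sigma)\le nh(1)$. If $\xi\le T$, then $\Phi(X_\xi)\ge1$. Summing the conditional mean increments of $\Phi$ from $\sigma$ to $\min(\xi,T)$, and using (14), we obtain
$$\mathrm{Prob}(a^*\in X_T)\le\frac n{m-1}+nh(1)+w_{c-1}\,\mathbb ER\le\frac{3n}{m-2}+40nm^3(2n)^n2^{-m}.$$
Finally, $n=o(m)$ and $(2n)^n\le m^n\le2^{(1-\delta)m}$. Both terms tend to zero. □
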